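# Tensors, Grids, and One Spare Coordinate: A Short Proof of Joint PMF Identifiability from Triples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When do the marginals of triples determine the joint probability mass function (PMF) of many discrete random variables? Kargas, Sidiropoulos and Fu gave two rank bounds under which this happens almost surely. Their argument imports generic uniqueness theorems for tensors, and it does not account for the sum-to-one constraints on the factors. This paper proves both bounds directly, for every number of variables and every alphabet size. The proof has two steps. First, identifiability follows if a certain Jacobian has full column rank after one coordinate of the model is deleted. Second, this rank can be read off at sparse points indexed by a square grid. The tools are linear algebra, the chain rule, and smooth selection from a semialgebraic set. The resulting bound is never smaller than the original ones, and it is often larger.

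## I. Introduction

The joint PMF of $N$ variables with $I$ values each has $I^N$ entries, far too many to estimate by counting. Marginals of three variables are much cheaper. Can they determine the whole distribution? Kargas, Sidiropoulos and Fu [1] studied this question for a PMF of nonnegative rank $F$, that is, a naive Bayes model with $F$ latent states. Their main result [1, Thms. 1 and 2] says that the answer is almost surely yes, for $F$ up to the order of $N^2I^2$.

The argument in [1] splits the variables into three groups and stacks the marginals into one three-way tensor. It then applies the generic uniqueness theorems of Chiantini and Ottaviani [2] and of Domanov and De Lathauwer [3]. The difficulty lies in those theorems. The quadratic bound of [2], for example, rests on weak defectivity and several inductions. Moreover, the stacked factors are not generic, because each block has columns summing to one. Flores, Usevich and Brie [4] pointed out this omission and derived a bound that respects the constraints, again through a tensor uniqueness theorem.

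The omission matters. For $N=12$ and $I=2$, [1, Thm. 2] allows $F=16$, a model with 207 free parameters. The stacked $8\times8\times8$ tensor is a function of only $5^3=125$ moments, so it cannot identify them.

Another route to generic uniqueness combines the nondefectivity theorem of Blomenhofer and Casarotti [5] with the identifiability criterion of Massarenti and Mella [6]. It is asymptotically sharp for a single cubic tensor. However, it relies on the geometry of contact loci, and its bound misses small cases needed here, such as $8\times8\times8$ tensors of rank 16.

**Contributions.** This paper provides the following.

- We reduce identifiability to the rank of one Jacobian at one point (Proposition 1).
- We check that rank at explicit points, with no induction and no computer verification. The check uses triples having two variables in the same group, which stacking discards.
- We obtain Theorems 1 and 2 of [1] in their entire range, as consequences of a stronger bound.

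Several ideas come from earlier work. The principle that local uniqueness after each vertex deletion forces global uniqueness is due to Tanigawa [7] for bar frameworks, and to Jackson, Jordán and Tanigawa [8] for matrix completion. Proposition 1 is an analogue for third moments; see [9] for the rigidity view of tensor completion. Its proof ends with Jennrich's simultaneous diagonalization [10]. Testing a Jacobian at special points is a classical method going back to Terracini, and our two-coordinate blocks descend from the splitting arguments of [2], [11].

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $d=I-1$. A matrix $P$ has columns $p_f$ and rows $P_v$. Quotients of vectors are taken entrywise, and $e_i$ is a standard basis vector. Throughout, $N\ge3$ and $I\ge2$.

## II. Problem Statement

Let $X_1,\dots,X_N$ take values in $[I]$ and follow the naive Bayes model

$$
\Pr(i_1,\dots,i_N)=\sum_{f=1}^F\lambda(f)\prod_{n=1}^N A_n(i_n,f),
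$$

where $\lambda$ and the columns of each $A_n$ are probability vectors. We are given the marginals of all triples of variables.

**Definition 1.** The model is *almost surely (a.s.) identifiable from triples* if the following holds for Lebesgue-almost every $(\lambda,A_1,\dots,A_N)$ in the product of simplices. Every naive Bayes model with at most $F$ states and the same three-dimensional marginals has the same parameters, up to relabeling the states.

In particular, the joint PMF is then determined. As in [1, Remark 2] and [4], "almost surely" refers to a jointly continuous draw of the parameters, including $\lambda$. The competing model need not be generic.

## III. Preliminaries

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. We use two general facts.

**Fact 1.** If a matrix with polynomial entries has full column rank at one point, it has full column rank on a dense open set.

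Indeed, one of its maximal minors is a nonzero polynomial.

**Fact 2 (smooth selection).** Let $S\subset\mathbb R^k\times\mathbb R^l$ be semialgebraic, and suppose that its projection to $\mathbb R^k$ has positive measure. Then $S$ contains the graph of a $C^1$ map defined on a nonempty open subset of $\mathbb R^k$.

This is definable choice together with $C^1$ cell decomposition [12, Chs. 6 and 7]. It is the only cited result that the proofs use.

## IV. Naive Bayes Model: A Redundancy Perspective

### A. Marginals as Cubic Moments

As in [4], we remove the sum-to-one constraints by omitting the last value of each variable. Let $V=\{0\}\cup([N]\times[d])$, and say that the index $(n,i)$ *belongs to* variable $n$. Encode the model by the matrix $P\in\mathbb R^{V\times F}$ with columns

$$
p_f(0)=\lambda(f)^{1/3},\qquad p_f(n,i)=\lambda(f)^{1/3}A_n(i,f). \tag{1}
$$

Call a monomial $x(u)x(v)x(w)$ *admissible* if its nonzero indices belong to different variables. The index $0$ may be repeated. A cubic form is admissible if all its monomials are. For an admissible monomial, the moment

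$$
M_{uvw}(P)=\sum_{f=1}^F p_f(u)\,p_f(v)\,p_f(w) \tag{2}
$$

is the probability that $X_n=i$ for every nonzero index $(n,i)$ among $u,v,w$. Hence the triples determine the list $M(P)$ of all these moments.

We regard $M$ as a polynomial map on all real $V\times F$ matrices. For $v\ne0$, let $M^{v}$ be the map obtained by deleting row $v$ from the input and all moments involving $v$ from the output.

### B. One Spare Coordinate Suffices

**Proposition 1.** *Suppose that, for some $v\neq0$, the Jacobian of $M^v$ has full column rank at some real matrix. Then the model is a.s. identifiable from triples.*

*Proof.* We show that for almost every real $P$, each real solution of $M(Q)=M(P)$ is a column permutation of $P$. This is enough. The exceptional set is invariant under scaling, so by Fubini's theorem it remains null under the normalization $\sum_f\lambda(f)=1$. A competing model with fewer states is encoded by adding zero columns.

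Suppose the claim fails. By Fact 2, there is a $C^1$ map $P\mapsto Q(P)$ on an open set $U$ such that $M(Q(P))=M(P)$ and $Q(P)$ is never a column permutation of $P$.

*Step 1: The competitor is generic too.* By symmetry and Fact 1, there is a dense open set $G$ on which the Jacobians of all the maps $M^v$ are injective. The Jacobian of $M$ is also injective on $G$, since a kernel vector would be supported on row $v$ for every $v\ne0$.

Shrink $U$ so that $U\subset G$. By the chain rule, $P\mapsto Q(P)$ has an invertible derivative, so it is an open map. We may therefore shrink $U$ to a box with $Q(U)\subset G$. We may also assume that, on $U$, the row $P_0$ has no zero entry and each $P_w/P_0$ with $w\ne0$ has distinct entries.

*Step 2: The rows decouple.* Differentiate $M^v(Q(P))=M^v(P)$ with respect to an entry of $P_v$. The right side gives zero. Since the Jacobian of $M^v$ at $Q(P)$ is injective, all rows of $Q$ other than $Q_v$ have zero derivative.

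Now hold $P_0$ fixed. Then $Q_0$ is constant, and for $v\ne0$ the row $Q_v$ is a function of $P_v$ alone. Let $J_v=\partial Q_v/\partial P_v$ be its $F\times F$ Jacobian.

*Step 3: Diagonalize.* Let $u,v$ belong to two different variables, and let $w$ be $0$ or belong to a third. Differentiating $M_{uvw}(Q)=M_{uvw}(P)$ once in $P_u$ and once in $P_v$ gives

$$
J_u^T\operatorname{diag}(Q_w)\,J_v=\operatorname{diag}(P_w). \tag{3}
$$

For $w=0$ the right side is invertible, hence so is each factor on the left. Multiplying (3) on the left by the inverse of its $w=0$ instance yields

$$
J_v^{-1}\operatorname{diag}(Q_w/Q_0)\,J_v=\operatorname{diag}(P_w/P_0)
$$

whenever $v$ and $w$ belong to different variables. Thus $Q_w/Q_0$ is a rearrangement of $P_w/P_0$ by a unique permutation $\pi_w$, and $J_v$ has the zero pattern of that permutation. Any two nonzero indices $w,w'$ admit a common $v$, because $N\ge3$. So all the $\pi_w$ coincide, and by continuity they do not vary with $P$.

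Reorder the columns of $Q$ to make this permutation the identity. Then $Q=P\operatorname{diag}(t)$ with the constant vector $t=Q_0/P_0$. Hence $J_v=\operatorname{diag}(t)$, and (3) with $w=0$ gives $t(f)^3=1$ for all $f$. So $Q=P$, a contradiction. ∎

The test matrix in Proposition 1 need not encode a probability model. We are free to make it very sparse.

## V. Joint PMF Identifiability Analysis

The first two theorems are the main result of [1], with the same numbering.

**Theorem 1.** *The model is a.s. identifiable from triples if $N\le I$ and $F\le I(N-2)$, or if $N>I$ and*

$$
F\le\left(\left\lfloor\frac{\sqrt{NI-1}}{I}\right\rfloor I-1\right)^2 .
$$

**Theorem 2.** *Let $\alpha$ be the largest integer with $2^\alpha\le\lfloor N/3\rfloor I$. The model is a.s. identifiable from triples if $F\le4^{\alpha-1}$, and in particular if $F\le(\lfloor N/3\rfloor I+1)^2/16$.*

Both follow from the next bound, which comes from test points indexed by a $q\times q$ grid.

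**Theorem 3.** *Let*

$$
q=\begin{cases}
\big\lfloor \lfloor N/2\rfloor (I-1)/2\big\rfloor, & N\ge4,\ I\ge3,\\[2pt]
\lfloor N/3\rfloor, & I=2,\\[2pt]
\lfloor I/2\rfloor, & N=3,\ I\ge 3.
\end{cases}
$$

*The model is a.s. identifiable from triples if $F\le q^2$. In the third case, $F\le I$ also suffices.*

The proofs are in the Appendix. Tables I and II compare the largest ranks that the theorems allow.

**Table I. Guaranteed ranks for $I=3$.**

| $N$ | 6 | 10 | 20 | 40 | 80 |
|---|---|---|---|---|---|
| Theorems 1 and 2 | 4 | 16 | 64 | 256 | 1024 |
| Theorem 3 | 9 | 25 | 100 | 400 | 1600 |

**Table II. Guaranteed ranks for $N=6$.**

| $I$ | 6 | 10 | 20 | 40 | 80 |
|---|---|---|---|---|---|
| Theorems 1 and 2 | 24 | 64 | 256 | 1024 | 4096 |
| Theorem 3 | 49 | 169 | 784 | 3364 | 13924 |

**Remark 1.** A supplementary result [1, Thm. 3] concerns quadruples that take one variable from each of four groups. We do not reprove it, and it can fail when those are the only marginals available. For four groups of three binary variables, its inequalities allow $F=21$. This model has 272 free parameters, while those marginals depend on only $4^4=256$ moments. The full PMF generically determines the parameters [13, Cor. 5], so those marginals cannot determine the full PMF.

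## VI. Conclusions

Identifiability from triples needs no theorem on generic tensor uniqueness. One spare coordinate forces a competing solution to depend on the true one row by row, and a diagonalization then shows that the two agree. The remaining rank computation can be done by hand on a grid. For $N\ge4$ and $I\ge3$, this gives identifiability up to rank about $N^2(I-1)^2/16$, with the simplex constraints taken into account.

## Appendix: Identifiability Results

### A. Proof of Theorem 3

Delete the index $(N,d)$. By Proposition 1, it suffices to find points $p_1,\dots,p_F$ in the remaining coordinates at which the Jacobian is injective. Discarding points preserves injectivity, so we treat only the largest $F$.

Let $(\delta_1,\dots,\delta_F)$ be a kernel vector. This means that

$$
\sum_f \nabla c(p_f)\cdot\delta_f=0 \tag{4}
$$

for every admissible cubic $c$ in the remaining coordinates. When $c=\ell_1\ell_2\ell_3$ is a product of linear forms, the product rule gives two tests.

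- **[T1]** Suppose that only $\ell_1$ vanishes at $p_f$, and that at least two factors vanish at every other point. Then $\ell_1(\delta_f)=0$.
- **[T2]** Suppose that no factor vanishes at $p_f$, and that for each $g\neq f$ some factor vanishes at both $p_g$ and $\delta_g$. Then the three *relative changes* $\ell_k(\delta_f)/\ell_k(p_f)$ sum to zero.

In each case below, [T1] confines $\delta_f$ to the support of $p_f$, and we then show that the relative changes vanish. The points are $p_{ij}$ with $i,j\in[q]$. "Row" and "column" now refer to this grid, and row $0$ is understood to be empty.

**1) The case $N\ge4$, $I\ge3$.** Treat the index $0$ as if it were the deleted index $(N,d)$. Monomials in three different variables are still admissible.

Split the variables into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Choose disjoint pairs of indices $R_1,\dots,R_q$ in the first group and $C_1,\dots,C_q$ in the second, so that each pair meets two variables. To do so, list a group's indices by cycling through its variables, and pair consecutive entries. Set

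$$
p_{ij}=(1,j)\ \text{on }R_i,\qquad p_{ij}=(1,i)\ \text{on }C_j,\qquad p_{ij}=0\ \text{elsewhere}.
$$

Let $v\notin R_i$ be an index of the first group. Define $i'$ by $v\in R_{i'}$, with $i'=0$ if $v$ is unpaired. Take

- $\ell_1=x(v)$;
- $\ell_2=x(w)$, where $w\in R_i$ belongs to a different variable from $v$;
- $\ell_3$ a form in the coordinates $C_j$ that vanishes at $(1,i')$ but not at $(1,i)$.

On row $i'$, the factors $\ell_2,\ell_3$ vanish. On row $i$, apart from $p_{ij}$, the factors $\ell_1,\ell_3$ vanish. On all other rows, $\ell_1,\ell_2$ vanish. So [T1] gives $\delta_{ij}(v)=0$. The second group is symmetric, and hence $\delta_{ij}$ is supported on $R_i\cup C_j$.

Any three of these four indices meet both $R_i$ and $C_j$, so [T2] applies to their monomial. Thus any three of the four relative changes sum to zero. All four therefore vanish, and $\delta_{ij}=0$.

**2) The case $I=2$.** There are $N$ remaining indices, and any three distinct ones give an admissible monomial. Choose distinct nonzero indices $r_1,\dots,r_q,c_1,\dots,c_q$. The others form a set $Z$ with $0\in Z$ and $|Z|\ge q$. Let $p_{ij}$ equal $1$ at $r_i$ and $c_j$, equal

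$$
z_{ij}=\big(ij,(ij)^2,\dots,(ij)^{|Z|}\big)
$$

on $Z$, and vanish elsewhere. For fixed $i\ne i'$, the family $(z_{ij})_{j\in[q]}$ is linearly independent, and so is $(z_{ij}-z_{i'j})_{j\in[q]}$. Indeed, both are Vandermonde families up to nonzero scalings of the coordinates.

It follows that the $2q$ points of rows $i$ and $i'$ are independent when restricted to $\{c_1,\dots,c_q\}\cup Z$. Choose a form $\ell_3$ in these coordinates that vanishes at all of them except $p_{ij}$. With $\ell_1=x(r_{i'})$ and $\ell_2=x(r_i)$, test [T1] gives $\delta_{ij}(r_{i'})=0$, as in the first case. By symmetry, $\delta_{ij}$ is supported on $\{r_i,c_j\}\cup Z$.

Let $\rho_{ij}$ and $\gamma_{ij}$ be the relative changes at $r_i$ and $c_j$. Apply [T2] to $x(r_i)x(c_j)x(w)$ for $w\in Z$. It shows that all relative changes on $Z$ share one value $\tau_{ij}$, and that

$$
\rho_{ij}+\gamma_{ij}+\tau_{ij}=0.
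$$

Next, (4) for the admissible monomials $x(r_i)x(0)x(w)$, $w\in Z$, reads

$$
\sum_j(\rho_{ij}+2\tau_{ij})\,p_{ij}(0)\,z_{ij}=0 .
$$

So $\rho_{ij}=-2\tau_{ij}$, and symmetrically $\gamma_{ij}=-2\tau_{ij}$. Hence $\tau_{ij}=0$ and $\delta_{ij}=0$.

**3) The case $N=3$, $I\ge3$.** Write a point as $(a,b,z)\in\mathbb R^I\times\mathbb R^I\times\mathbb R^{I-1}$. Here $a$ and $b$ list the coordinates of variables 1 and 2, each completed by a last entry that makes its sum $x(0)$. The vector $z$ lists $x(0)$ and the remaining coordinates of variable 3. Every product $\ell_1(a)\ell_2(b)\ell_3(z)$ is admissible.

Let $B_i=\{2i-1,2i\}$. Define $p_{ij}$ by

$$
a=\frac{(1,j)}{1+j}\ \text{on }B_i,\qquad b=\frac{(1,i)}{1+i}\ \text{on }B_j,\qquad z=(1,t,\dots,t^{I-2}),
$$

with $a$ and $b$ zero elsewhere, and with a different $t>0$ for each point. Any $I-1$ or fewer of the vectors $z$ are independent.

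Let $v\in[I]\setminus B_i$. Define $i'$ by $v\in B_{i'}$, with $i'=0$ if $v>2q$. Row $i'$ and column $j$ together contain at most $2q-1\le I-1$ points, so we can take

- $\ell_1=a(v)$;
- $\ell_2$ a form in $b|_{B_j}$ that vanishes at $(1,i')$ but not at $(1,i)$;
- $\ell_3$ a form in $z$ that vanishes at all those points except $p_{ij}$.

On row $i'$, the factors $\ell_2,\ell_3$ vanish. At the remaining points of column $j$ other than $p_{ij}$, the factors $\ell_1,\ell_3$ vanish. Off that row and column, $\ell_1,\ell_2$ vanish. By [T1] and symmetry, the $a$-part of $\delta_{ij}$ is supported on $B_i$ and its $b$-part on $B_j$.

Now [T2] applies to every $a(u)b(v)z(w)$ with $u\in B_i$ and $v\in B_j$. Varying one index at a time shows that the relative change is constant on each of the three parts. Each constant equals the relative change of $x(0)$, because $\sum a=\sum b=x(0)$ and $x(0)$ is an entry of $z$. The three constants sum to zero, so $\delta_{ij}=0$.

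For $F=I$, use instead the points $p_f=(e_f,e_f,z_f)$, with the $z_f$ chosen as above. For $v\ne f$, apply [T1] to $a(v)\,b(f)\,\ell_3(z)$, where $\ell_3(z_v)=0\ne\ell_3(z_f)$. Such a form exists because $I-1\ge2$. Do the same with $a$ and $b$ exchanged. The previous paragraph, with $u=v=f$, then gives $\delta_f=0$. ∎

### B. Proof of Theorem 1

Suppose $N\le I$. If $N=3$, the bound is $F\le I$, which Theorem 3 covers. If $N\ge4$, then $q\ge I-1$, so $q^2>I(I-2)\ge I(N-2)$.

Suppose $N>I$, and put $s=\lfloor\sqrt{NI-1}/I\rfloor$. Then $s\ge1$ and $N\ge s^2I+1$. We need $q\ge sI-1$.

- If $I=2$, then $N\ge2s^2+1\ge3(2s-1)$, because $(s-1)(s-2)\ge0$. So $q\ge2s-1$.
- If $I\ge3$ and $s=1$, then $N\ge4$ and $q\ge I-1$.
- If $I\ge3$ and $s\ge2$, then $N\ge6s$. So $\lfloor N/2\rfloor(I-1)\ge3s(I-1)\ge2sI$, and $q\ge sI$. ∎

### C. Proof of Theorem 2

Put $m=\lfloor N/3\rfloor$. Since $2^{\alpha-1}\le\lfloor mI/2\rfloor$, it suffices to show that $\lfloor mI/2\rfloor\le q$. This is an equality if $I=2$ or $N=3$, so let $N\ge4$ and $I\ge3$.

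- If $I=3$, then $\lfloor3m/2\rfloor\le\lfloor N/2\rfloor=q$.
- If $I\ge4$, then $I-1\ge3I/4$ and $\lfloor N/2\rfloor\ge\max(2,\lfloor3m/2\rfloor)\ge4m/3$. So $\lfloor N/2\rfloor(I-1)\ge mI$.

Finally, $mI+1\le2^{\alpha+1}$ gives $(mI+1)^2/16\le4^{\alpha-1}$. ∎
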